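\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\allowdisplaybreaks

\begin{document}

\title{The Pairwise Sampler of the Conditional Permutation Test Mixes in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional permutation test (CPT) checks conditional independence by comparing the data with non-uniformly permuted copies. The copies come from a sampler that repeatedly regroups the $n$ data points into random pairs and lets each pair exchange its values. The number of rounds that it needs has so far been assessed by simulation. We determine this number for arbitrary positive weights whose exchange odds are at most $\kappa$. One round contracts relative entropy by a factor $1-c/(\kappa+\kappa^{39}/n)$, where $c>0$ is an absolute constant. Hence $O(\log n)$ rounds suffice for every fixed $\kappa$, and a matching lower bound shows that the worst-case mixing time is $\Theta(\kappa\log n)$ when $n\ge\kappa^{38}$. It also follows that the non-uniform random transposition process has a spectral gap bounded away from zero for every bounded bias, which was known for small bias.
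\end{abstract}

\section{Introduction}

Conditional independence tests underlie variable selection and causal discovery. Without assumptions, no valid test of $X\perp Y\mid Z$ has nontrivial power when $Z$ is continuous \cite{shah}. A common remedy is to assume a model for the law of $X$ given $Z$ \cite{candes}. The conditional permutation test (CPT) of \cite{cpt} uses such a model to permute the observed values of $X$ in a way that respects their dependence on $Z$. The permutations must be drawn from a law of the form
\begin{equation}
\mu(\sigma)\propto\prod_{i=1}^n w(i,\sigma(i)). \label{eq:mu}
\end{equation}
Laws of this form also arise in density ratio tests \cite{bordino}, Mallows-type ranking models \cite{mukherjee} and entropic optimal transport \cite{harchaoui}.

We study the parallelized pairwise sampler proposed for \eqref{eq:mu} in \cite{cpt}. In each round, the data points are regrouped into random disjoint pairs, and each pair resamples the order of its two values. It is proved in \cite{cpt} that $\mu$ is stationary and that the test is valid for any number of rounds. Too few rounds cost power, and the number needed is explored there by experiments. To our knowledge, the order of the mixing time has remained open, even for bounded weights.

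There are two obstacles. Firstly, heterogeneous weights destroy symmetry. For constant weights, representation theory gives $\Theta(n\log n)$ steps for single random transpositions \cite{ds} and $\Theta(\log n)$ rounds for the parallel walk \cite{bernstein}. Swap chains with only two kinds of values or positions are analyzed in \cite{caputo,heng,bordino}. For general weights $w=e^{-\beta}$, the optimal order of the spectral gap of the one-pair chain is obtained in \cite[Sec.~3.2]{caputo} when $\|\beta\|_\infty$ is sufficiently small. Canonical paths \cite{js,djm} need no smallness condition, but lose powers of $n$. Algorithms for arbitrary nonnegative matrices \cite{jsv} now approximate the permanent in $\widetilde O(n^3)$ time \cite{cgvy}, but they use other chains.

Secondly, a round cannot be analyzed with its pairing held fixed. For constant weights, a point mass has relative entropy $\log n!$, and a round with a known pairing removes at most $(n/2)\log2$ of it. A contraction rate obtained in this way is thus $O(1/\log n)$, which yields no better than $O(\log^2n)$ rounds. The same logarithm appears in the log-Sobolev constant of random transpositions \cite{leeyau} and in the entropy method for shuffles \cite{morris}. A sharp bound has to use the randomness of the regrouping itself.

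We overcome both obstacles. With $\kappa$ denoting the largest odds of an exchange, our results are the following.
\begin{itemize}
\item For every weight matrix and every initial law, a round removes a fraction $c/(\kappa+\kappa^{39}/n)$ of the relative entropy. No smallness, rank or monotonicity condition is needed.
\item The worst-case mixing time is $\Theta(\kappa\log n)$ for $n\ge\kappa^{38}$, so the dependence on both parameters is sharp in this range.
\item For fixed $\kappa$, logarithmically many rounds give the CPT the power of its ideal version up to a small error, for every statistic and alternative. Moreover, the spectral gap bound of \cite{caputo} extends from small biases to all bounded biases.
\end{itemize}

Several known ideas enter the proof. Revealing coordinates one at a time is the martingale method of \cite{luyau}, which is used for shuffles in \cite{morris}. Correlations are controlled by a telescoping sum, as in the pinning lemma \cite{montanari,rt}. We also use the Pythagorean identity for couplings with fixed marginals \cite{csiszar} and, for small systems, canonical paths \cite{js}. Entropy production by pairwise exchanges in an infinite population is studied in \cite{cs}. The main new step is Lemma~\ref{lem:local}. It runs a round backwards, which accounts for the regrouping and leaves only one factor of $\kappa$.

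Section~\ref{sec:model} describes the sampler and the weights. The contraction estimate is proved in Section~\ref{sec:conv}. Section~\ref{sec:tight} gives the lower bound and the consequences, and Section~\ref{sec:concl} states what remains open.

\section{Weighted Permutation Systems}
\label{sec:model}

A \emph{system} of size $n$ consists of $n$ positions, $n$ labels and a positive weight $w(i,a)$ for each position $i$ and label $a$. We call $(i,a)$ an \emph{entry}. A state is a bijection $\sigma$ from positions to labels, and the target law is \eqref{eq:mu}.

\subsection{The Pairwise Sampler}
Let $x=((i,a),(j,b))$ with $i\ne j$ and $a\ne b$. Write $\bar x=((i,b),(j,a))$ and $w(x)=w(i,a)w(j,b)$. The \emph{pair update} is the kernel
\begin{equation*}
T(x,\bar x)=\frac{w(\bar x)}{w(x)+w(\bar x)},\qquad T(x,x)=1-T(x,\bar x).
\end{equation*}
One round of \cite[Algorithm~1]{cpt} draws a uniform ordering $i_1,\dots,i_n$ of the positions and applies $T$ independently at $(i_1,i_2),(i_3,i_4),\dots$. If $n$ is odd, the last position is idle. Let $P$ be the transition matrix of a round. Updates of disjoint pairs commute and are reversible for $\mu$, so a round is reversible for each fixed ordering. The mixing time is
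\begin{equation*}
\tmix(\varepsilon)=\min\Big\{t:\max_\sigma\|P^t(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le\varepsilon\Big\}.
\end{equation*}

\subsection{Weight Matrices}
\begin{assu}\label{as}
The number $\kappa\ge1$ satisfies
\begin{equation*}
w(i,a)w(j,b)\le\kappa\,w(i,b)w(j,a)\quad\text{for all }i,j,a,b.
\end{equation*}
\end{assu}
All systems below satisfy this assumption. Both outcomes of a pair update then have probability at least
\begin{equation*}
\delta=1/(1+\kappa)\ge1/(2\kappa).
\end{equation*}
The assumption passes to transposes and submatrices. In particular, conditioning $\mu$ on the labels of some positions gives a smaller system with the same $\kappa$. Three examples indicate its scope.

(1) \emph{CPT with overlap.} Here $w(i,a)=q(X_a\mid Z_i)$, where $q$ is the model for $X$ given $Z$. If $0<q(x\mid z)\le Aq(x\mid z')$ for all $x,z,z'$, we can take $\kappa=A^2$ in any dimension.

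(2) \emph{Bounded costs.} If $w=e^{-\beta}$, we can take $\kappa=e^{4\|\beta\|_\infty}$. This covers the bounded scores of \cite{mukherjee}, entropic transport with a bounded cost, and the biased permutations of \cite{caputo}.

(3) \emph{Gaussian CPT.} If $X$ and $Z$ are standard and jointly Gaussian with correlation $\varrho$, we can take $\kappa=n^{8|\varrho|/(1-\varrho^2)}$ with probability tending to one. Our bound is then polynomial in $n$.

\section{Convergence Analysis}
\label{sec:conv}
\subsection{Definitions}
Let $\Psi(x,y)=x\log(x/y)-x+y$ for $x,y\ge0$, with the usual conventions at zero. For nonnegative measures on a finite set, put
\begin{equation*}
D(p\|q)=\sum\Psi(p,q),\qquad H^2(p,q)=\sum(\sqrt p-\sqrt q)^2 .
\end{equation*}
For probability measures, $D$ is the relative entropy. We use the standard facts that $H$ is a metric, that $H^2\le D$, and that $D$ and $H^2$ are jointly convex and do not increase under Markov kernels.

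\begin{defi}
Let $\nu$ be a law on states. Draw $\sigma\sim\nu$ and an independent uniform ordering. Let $\nu_m$ be the law of the tuple $((i_1,\sigma(i_1)),\dots,(i_m,\sigma(i_m)))$, and define
\begin{equation*}
F(m)=D(\nu_m\|\mu_m),\qquad \Gamma=D(\nu\|\mu)-D(\nu P\|\mu).
\end{equation*}
Let $\alpha(n)$ be the largest number such that $\Gamma\ge\alpha(n)D(\nu\|\mu)$ for all systems of size $n$ and all $\nu$.
\end{defi}

\begin{remark}\label{rem:chain}
We have $F(0)=0$ and $F(n)=D(\nu\|\mu)$. By the chain rule, $F(m+l)-F(m)$ is the $\nu$-average of the quantity $F(l)$ of the system conditioned on the first $m$ entries. In particular, $F$ is nondecreasing.
\end{remark}

Let $Q_\nu$ be the joint law of $\sigma\sim\nu$, the ordering, and the state $\sigma'$ after the round. Let $X_k$ be the pair of entries of $\sigma$ at $(i_{2k-1},i_{2k})$, and let $X_k'$ be the corresponding pair of $\sigma'$.

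\begin{defi}
The backward divergence of $\nu$ is
\begin{equation*}
g=\E_{\sigma'\sim\nu P}\,D\big(Q_\nu(X_1\in\cdot\mid\sigma')\,\big\|\,Q_\mu(X_1\in\cdot\mid\sigma')\big).
\end{equation*}
\end{defi}
Since $X_1$ includes the two positions, $g$ also measures what the outcome of a round reveals about the pairing.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Let $n_0$ be the least even integer above $C_0\kappa^6$, where $C_0$ is a sufficiently large absolute constant. The constants in Lemmas~\ref{lem:marg}--\ref{lem:local} do not depend on $C_0$. We write $\gamma=\kappa^4/n$, so $1/n\le\gamma\le1/C_0$ when $n\ge n_0$.

\subsection{Convergence}
We begin with a reduction that holds for any block size.

\begin{prop}\label{prop:block}
Let $r$ be even with $2\le r\le n$. Put $L=\lfloor n/r\rfloor$ and $\alpha_*=\min_{r\le m\le2r}\alpha(m)$. Then
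\begin{equation*}
\Gamma\ge L\alpha_*\big(F(n)-\Gamma-F(n-r)\big).
\end{equation*}
\end{prop}
\begin{proof}
Partition the positions uniformly into blocks $S_1,\dots,S_L$, the first $L-1$ of size $r$. The last has size in $[r,2r)$. Independent uniform pairings within the blocks leave at most one position idle, and by symmetry they form a uniform pairing of all positions. Thus $P=\E[P_{S_1}\cdots P_{S_L}]$, where $P_S$ is a round within $S$.

Let $\nu^l=\nu P_{S_1}\cdots P_{S_l}$ and $D_l=\E D(\nu^l\|\mu)$. Data processing and convexity give
\begin{equation*}
F(n)=D_0\ge D_1\ge\dots\ge D_L\ge F(n)-\Gamma .
\end{equation*}
The first $l-1$ kernels act only on the labels outside $S_l$ and preserve their law under $\mu$. So the marginals of $\nu^{l-1}$ and $\mu$ outside $S_l$ have expected divergence at most $F(n-|S_l|)\le F(n-r)$. The expected conditional divergence inside $S_l$ is therefore at least $D_{l-1}-F(n-r)$. The kernel $P_{S_l}$ fixes the outside labels and removes at least a fraction $\alpha_*$ of this conditional divergence. Hence
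\begin{equation*}
D_{l-1}-D_l\ge\alpha_*\big(F(n)-\Gamma-F(n-r)\big).
\end{equation*}
Summing over $l$ and using $D_0-D_L\le\Gamma$ proves the claim.
\end{proof}

Proposition~\ref{prop:block} leaves two tasks. For $\alpha_*$ a crude bound is enough, since it is multiplied by the number of blocks. The main task is to bound $F(n-r)$. We start with the crude bound.

\begin{lemma}\label{lem:marg}
For all $i$ and $a$,
\begin{equation*}
\frac1{\kappa n}\le\mu(\sigma(i)=a)\le\frac\kappa n .
\end{equation*}
Consequently, $\mu(\sigma)\ge(\kappa n)^{-n}$ for every state.
\end{lemma}
\begin{proof}
Let $p=\mu(\sigma(i)=a)$. Exchanging the labels at $i$ and $j$ maps the pairs $(\sigma,j)$ with $\sigma(i)=a$ and $j\ne i$ bijectively to the states with $\sigma(i)\ne a$. It changes the weight by a factor in $[1/\kappa,\kappa]$. So $(n-1)p/\kappa\le1-p\le\kappa(n-1)p$, which gives the first claim. The second follows by conditioning on one position at a time.
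\end{proof}

\begin{lemma}\label{lem:crude}
For $n\ge2$, we have $1/\alpha(n)\le C\kappa^2n^5\log(\kappa n)$.
\end{lemma}
\begin{proof}
Given states $\sigma$ and $\tau$, split the positions into cycles $(j_1,\dots,j_\ell)$ with $\tau(j_s)=\sigma(j_{s+1})$ and $j_{\ell+1}=j_1$. Start each cycle at its smallest position, and process the cycles in the order of these positions. Within a cycle, exchange the labels at $j_s$ and $j_{s+1}$ for $s=1,\dots,\ell-1$. This path leads from $\sigma$ to $\tau$ in fewer than $n$ steps.

Let $\xi$ be the state just before step $s$ of some cycle, so that $\xi(j_s)=\sigma(j_1)$. Define a state $\eta$ as follows. It equals $\sigma$ on earlier cycles and on $j_1,\dots,j_{s-1}$. It equals $\tau$ on later cycles and on $j_s,\dots,j_{\ell-1}$. Finally, $\eta(j_\ell)=\sigma(j_s)$.

Interchanging the values $\xi(j_s)$ and $\eta(j_\ell)$ turns the multiset of entries of $\xi$ and $\eta$ into that of $\sigma$ and $\tau$. Thus $\mu(\sigma)\mu(\tau)\le\kappa\mu(\xi)\mu(\eta)$. Moreover, $(\xi,\eta,j_s,j_\ell)$ determines $(\sigma,\tau)$. Indeed, it determines this multiset, and hence the cycles as sets and their order. On the other cycles, $\xi$ and $\eta$ give $\sigma$ and $\tau$. On the current cycle, the entries alternate between $\sigma$ and $\tau$, and $\sigma(j_s)=\eta(j_\ell)$.

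The paths that use a given exchange from $\xi$ therefore have total weight at most $2n\kappa\mu(\xi)$. Let $\nabla_{ij}\phi$ be the change in a function $\phi$ under the exchange at $i,j$. By Cauchy--Schwarz along the paths,
\begin{equation}
\Var_\mu\phi\le\kappa n^2\sum_{i<j}\E_\mu(\nabla_{ij}\phi)^2 . \label{eq:poinc}
\end{equation}

Let $f=\nu/\mu$, and let $E_{ij}$ be the update of the pair $\{i,j\}$. On functions it is the conditional expectation given the other labels. Therefore
\begin{align*}
D(\nu\|\mu)-D(\nu E_{ij}\|\mu)&=D(\nu\|\nu E_{ij})\\
&\ge\E_\mu\big(\sqrt f-\sqrt{E_{ij}f}\big)^2\\
&\ge\tfrac\delta2\,\E_\mu\big(\nabla_{ij}\sqrt f\big)^2 .
\end{align*}
By convexity and data processing, $\Gamma$ is at least the average of the left side over pairs. With \eqref{eq:poinc}, this gives $\Var_\mu\sqrt f\le2\kappa^2n^4\Gamma$. Finally, $\Psi(x,1)\le C(1+\log_+x)(\sqrt x-1)^2$ and $f\le(\kappa n)^n$, so
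\begin{equation*}
D(\nu\|\mu)\le Cn\log(\kappa n)\,H^2(\nu,\mu).
\end{equation*}
The claim follows from $H^2(\nu,\mu)=2(1-\E_\mu\sqrt f)\le2\Var_\mu\sqrt f$.
\end{proof}

We next show that a few entries are nearly independent under $\mu$. For $m\in\{1,2\}$ and $x_1,x_2$ in the support of $\mu_m$, define
\begin{equation*}
\chi_m(x_1,x_2)=\frac{\mu_{2m}(x_1,x_2)}{\mu_m(x_1)\mu_m(x_2)} .
\end{equation*}
This function is symmetric. It vanishes when $x_1$ and $x_2$ \emph{clash}, that is, share a position or a label. Call a law on $m$-tuples \emph{spread} if every position and every label occurs with probability at most $4/n$. Both $\mu_m$ and $\nu_m$ are spread, because states are bijections.

\begin{lemma}\label{lem:indep}
Let $n\ge n_0$ and $m\in\{1,2\}$. If $x_1$ and $x_2$ do not clash, then $|\chi_m(x_1,x_2)-1|\le C\gamma\le1/2$. For every $x_1$ and every spread law $\lambda$,
\begin{equation}
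\sum_{x_2}\lambda(x_2)\,|\chi_m(x_1,x_2)-1|\le C\gamma. \label{eq:spread}
\end{equation}
\end{lemma}
\begin{proof}
Consider two $r\times r$ submatrices of a matrix satisfying Assumption~\ref{as} that differ in one row or in one column. Let $\rho(r)$ be the supremum of the difference between the probabilities of a common entry $(j,b)$ in two such systems. We claim that for $r\ge3$,
\begin{equation}
\rho(r)\le\Big(1-\frac1\kappa\Big)\rho(r-1)+\frac{\kappa^2}{r(r-1)} . \label{eq:rho}
\end{equation}

By transposition, we may assume that the first system has label $a$ where the second has $a'$. Let $p_k$ and $p'_k$ be the probabilities that position $k$ holds this label. Then $p_k\propto w(k,a)Z_k$ and $p'_k\propto w(k,a')Z_k$, where $Z_k$ is the total weight of the remaining system, which is the same in both cases. The ratio $p'_k/p_k$ varies by a factor of at most $\kappa$ and has $p$-mean one. Thus $p'\ge p/\kappa$ and $\|p-p'\|_{\mathrm{TV}}\le1-1/\kappa$.

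For $k\ne j$, let $v_k$ be the probability of $(j,b)$ in the remaining system. These systems differ in one row, so the $v_k$ lie in an interval of length $\rho(r-1)$. Set $v_j$ equal to any one of them. The difference to be bounded is
\begin{equation*}
\sum_{k\ne j}(p_k-p'_k)v_k=\sum_k(p_k-p'_k)v_k-(p_j-p'_j)v_j .
\end{equation*}
In absolute value, the first term is at most $(1-1/\kappa)\rho(r-1)$, and the second is at most $\kappa^2/(r(r-1))$ by Lemma~\ref{lem:marg}. This proves \eqref{eq:rho}. Iterating it $\lfloor r/2\rfloor$ times and using $\rho\le1$ gives, for $r\ge6$,
\begin{equation*}
\rho(r)\le C\kappa^3/r^2+e^{-\lfloor r/2\rfloor/\kappa}\le C\kappa^3/r^2 .
\end{equation*}

Now fix $i\ne j$ and $b$. For $a\ne b$, put $y_a=\mu(\sigma(j)=b\mid\sigma(i)=a)$. These numbers differ by at most $\rho(n-1)$, and $\mu(\sigma(j)=b)=\sum_{a\ne b}\mu(\sigma(i)=a)y_a$. Hence
\begin{equation*}
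|y_a-\mu(\sigma(j)=b)|\le\rho(n-1)+\frac{\kappa^2}{n(n-1)}\le\frac{C\kappa^3}{n^2}.
\end{equation*}
By Lemma~\ref{lem:marg}, conditioning on one entry thus changes the probability of a non-clashing entry by a factor $1+O(\gamma)$. The same holds in conditioned systems of sizes $n-1$ and $n-2$. So the joint probability of at most four non-clashing entries is $1+O(\gamma)$ times the product of their probabilities. Drawing positions without replacement contributes a further factor $1+O(1/n)$. This proves the first claim. Inequality \eqref{eq:spread} follows, since a clash has $\lambda$-probability at most $16/n$.
\end{proof}

The law $\nu$ is arbitrary, so its entries may be strongly correlated. These correlations are measured by a second difference of $F$.

\begin{lemma}\label{lem:second}
Let $n\ge n_0$, $m\in\{1,2\}$ and $h=\nu_m/\mu_m$. Then $J_m=D(\nu_{2m}\|(h\otimes h)\mu_{2m})$ satisfies
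\begin{equation}
\big|J_m-F(2m)+2F(m)\big|\le C\gamma F(m). \label{eq:J}
\end{equation}
In particular, $F(2)-F(1)\ge F(2)/3$ and $F(4)\le J_2+3F(2)$.
\end{lemma}
\begin{proof}
Let $\E$ refer to independent $x_1,x_2\sim\mu_m$, and write $h_l=h(x_l)$. Both marginals of $\nu_{2m}$ equal $\nu_m$, and likewise for $\mu$. Expanding the definition of $J_m$ gives
\begin{align*}
J_m-F(2m)+2F(m)&=\E[\chi_mh_1h_2]-1\\
&=\E[(\chi_m-1)(h_1-1)(h_2-1)] .
\end{align*}
Put $s_l=\sqrt{h_l}-1$. Factoring $h_l-1=s_l(\sqrt{h_l}+1)$ and applying the inequality of arithmetic and geometric means yields
\begin{equation*}
|h_1-1||h_2-1|\le s_1^2(h_2+1)+s_2^2(h_1+1).
\end{equation*}
Now \eqref{eq:spread}, with $\lambda=\nu_m$ and $\lambda=\mu_m$, bounds the absolute value of the expectation by $C\gamma H^2(\nu_m,\mu_m)\le C\gamma F(m)$. This proves \eqref{eq:J}. Since $J_1\ge0$ and $C\gamma\le1/2$, we get $F(2)\ge\frac32F(1)$, and the remaining claims follow.
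\end{proof}

The next lemma shows that weak correlations survive a round. Its error is proportional to the divergences, which allows us to use it arbitrarily close to equilibrium.

\begin{lemma}\label{lem:product}
Let $n\ge n_0$. There is a function $u\ge\delta/\kappa$ on entries such that
\begin{equation*}
H^2\big((\nu P)_2,(u\otimes u)\mu_2\big)\le C\big(J_2+\gamma F(2)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $K$ be the kernel that applies $T$ to a pair of entries and returns the first entry. By stationarity, $\mu_2K=\mu_1$ and $\mu_4(K\otimes K)=\mu_2$. Put $h=\nu_2/\mu_2$ and $u=(\nu_2K)/\mu_1$.

Given $\sigma$ and $i_1$, each label ends at $i_1$ with probability at least $\delta/n$. Thus $\nu_2K\ge\delta/n^2$. Since $\mu_1\le\kappa/n^2$, we have $u\ge\delta/\kappa$. The position marginal of $u\mu_1$ is uniform. So is its label marginal, because $\nu_2T$ is symmetric in its two entries and its unordered pair of labels is uniform.

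We pass from $(\nu P)_2$ through the three measures
\begin{align*}
N_1&=\nu_4(K\otimes K),\\
N_2&=\big((h\otimes h)\mu_4\big)(K\otimes K),\\
N_3&=(u\otimes u)\mu_2 .
\end{align*}

\emph{Step 1.} The law $(\nu P)_2$ is the average, over $s\ne t$, of the law of the entries of $\sigma'$ at $(i_s,i_t)$. Each of these laws is the image of $\nu_4$ under a kernel that maps $\mu_4$ to $\mu_2$, so its $H^2$-distance from $\mu_2$ is at most $F(4)$. It equals $N_1$ when $s$ and $t$ belong to two different pairs. This fails for at most a fraction $4/n$ of the choices. By convexity and Lemma~\ref{lem:second},
\begin{equation*}
H^2((\nu P)_2,N_1)\le\frac{16}nF(4)\le C\big(J_2+\gamma F(2)\big).
\end{equation*}

\emph{Step 2.} Data processing gives $H^2(N_1,N_2)\le J_2$.

\emph{Step 3.} Let $\pi(x,y)=\mu_2(x)K(x,y)$. Abbreviate $\pi_l=\pi(x_l,y_l)$, $h_l=h(x_l)$ and $u_l=u(y_l)$, and put $G=\sqrt{h_1h_2}$ and $U=\sqrt{u_1u_2}$. If the entries $y_1$ and $y_2$ clash, both $N_2$ and $N_3$ vanish at $(y_1,y_2)$. Fix $y_1,y_2$ that do not clash. With sums over $x_1,x_2$, we have
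\begin{gather*}
N_2=\sum\pi_1\pi_2\chi_2G^2,\qquad N_3=\sum\pi_1\pi_2\chi_2U^2,\\
\sum\pi_1\pi_2G^2=\sum\pi_1\pi_2U^2=\mu_1(y_1)\mu_1(y_2)U^2\le2N_3 ,
\end{gather*}
where the inequality uses $\chi_1\ge1/2$. Therefore
\begin{equation*}
N_2-N_3=\sum\pi_1\pi_2(\chi_2-1)(G-U)(G+U).
\end{equation*}
Cauchy--Schwarz and $|\chi_2-1|\le1$ give
\begin{equation*}
(N_2-N_3)^2\le8N_3\sum\pi_1\pi_2|\chi_2-1|(G-U)^2 .
\end{equation*}
Let $e_l=(\sqrt{h_l}-\sqrt{u_l})^2$, so that $(G-U)^2\le2h_2e_1+2u_1e_2$. Use $(\sqrt{N_2}-\sqrt{N_3})^2\le(N_2-N_3)^2/N_3$ and sum over $y_1,y_2$ to obtain
\begin{equation*}
H^2(N_2,N_3)\le16\,\E_{\pi\otimes\pi}\big[|\chi_2-1|(h_2e_1+u_1e_2)\big].
\end{equation*}

The $x$-marginal of $h(x)\pi(x,y)$ is $\nu_2$, which is spread. The $x$-marginal of the probability measure $u(y)\pi(x,y)$ is also spread. To see this, note that under this tilt the updated pair $x'=(y,y')$ has law $u(y)\mu_2(y,y')\le2(u\mu_1)(y)\mu_1(y')$. Both factors on the right have uniform position and label marginals, and $x$ uses the same positions and labels as $x'$. Hence \eqref{eq:spread} gives $H^2(N_2,N_3)\le C\gamma\,\E_\pi e_1$. Finally,
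\begin{equation*}
\E_\pi e_1\le2H^2(\nu_2,\mu_2)+2H^2(\nu_2K,\mu_1)\le4F(2).
\end{equation*}
The triangle inequality for $H$ combines the three steps.
\end{proof}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1$ such that, with $\Lambda(n)=C_1\kappa^{4/3}n^{1/9}$, every system of size $n\ge n_0$ and every $\nu$ satisfy
\begin{equation*}
F(2)\le228\kappa g+\Lambda(n)\big(F(4)-2F(2)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Put $h=\nu_2/\mu_2$ and $h'=(\nu P)_2/\mu_2$, and take $u$ from Lemma~\ref{lem:product}.

\emph{Step 1: time reversal.} The number $g$ is the divergence between two laws of $(\sigma',X_1)$. The first is induced by $Q_\nu$. The second draws $\sigma'\sim\nu P$ and then draws $X_1$ from $Q_\mu(\cdot\mid\sigma')$. By reversibility, this last draw picks a uniform ordered pair of distinct positions and applies $T$ to the entries of $\sigma'$ there.

The pair $(X_1,X_1')$ is a function of $(\sigma',X_1)$, and its two laws are
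\begin{align*}
\nu_2(x)T(x,x')&=\mu_2(x)T(x,x')\,h(x),\\
(\nu P)_2(x')T(x',x)&=\mu_2(x)T(x,x')\,h'(x') .
\end{align*}
Apply data processing. Since $\Psi\ge0$, we may keep only the terms with $x'=\bar x$, which gives
\begin{equation}
g\ge\delta\sum_x\mu_2(x)\,\Psi\big(h(x),h'(\bar x)\big). \label{eq:rev}
\end{equation}

\emph{Step 2: fixed marginals.} We claim that
\begin{equation}
\sum_x\mu_2(x)\,\Psi\big(h(x),(u\otimes u)(\bar x)\big)\ge F(2)-F(1). \label{eq:pyth}
\end{equation}
Fix the second entry $(j,b)$ of $x$, with $\nu_1(j,b)>0$. Let $p$ and $q$ be the conditional laws of the first entry $(i,a)$ under $\mu_2$ and $\nu_2$. Under both laws, $i$ is uniform on the positions other than $j$, and $a$ is uniform on the labels other than $b$. Put
\begin{equation*}
z(i,a)=u(i,b)\,u(j,a)\,\mu_1(j,b)/\nu_1(j,b).
\end{equation*}
Since $\log z$ is a function of $i$ plus a function of $a$, we have $\E_q\log z=\E_p\log z$. The terms of \eqref{eq:pyth} with this second entry sum to $\nu_1(j,b)D(q\|zp)$, and
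\begin{equation*}
D(q\|zp)=D(q\|p)+\E_p[z-1-\log z]\ge D(q\|p).
\end{equation*}
The terms with $\nu_1(j,b)=0$ are nonnegative. Summing over $(j,b)$ and using the chain rule proves \eqref{eq:pyth}.

\emph{Step 3: comparison.} For reals $x\ge0$, $z>0$, $M\ge1$ and $0\le y\le Mz$, we have
\begin{equation}
\Psi(x,z)\le19\Psi(x,y)+CM^{1/18}(\sqrt y-\sqrt z)^2 . \label{eq:tri}
\end{equation}
This is clear for $y=0$. Otherwise put $s=(y/z)^{1/18}$. The inequality $\Psi(x,sy)\ge0$ reads $x\log s\le\Psi(x,y)+y(s-1)$. Thus
\begin{align*}
\Psi(x,z)&=\Psi(x,y)+18x\log s+z-y\\
&\le19\Psi(x,y)+z(18s^{19}-19s^{18}+1).
\end{align*}
The last polynomial has degree $19$ and a double root at $s=1$, so it is at most $C\max\{1,s\}(s^9-1)^2$ for $s\ge0$. Since $z(s^9-1)^2=(\sqrt y-\sqrt z)^2$, this proves \eqref{eq:tri}.

By Lemma~\ref{lem:marg}, $h'\le(\kappa n)^2$. Hence $h'\le M\,(u\otimes u)$ with $M=4\kappa^6n^2$. Apply \eqref{eq:tri} to each term of \eqref{eq:pyth}, with $y=h'(\bar x)$. Then use \eqref{eq:rev}, the bound $\mu_2(x)\le\kappa\mu_2(\bar x)$, and Lemmas~\ref{lem:second} and~\ref{lem:product}. The result is
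\begin{equation*}
\tfrac13F(2)\le38\kappa g+C\kappa^{4/3}n^{1/9}\big(J_2+\gamma F(2)\big).
\end{equation*}
By \eqref{eq:J}, $J_2\le F(4)-2F(2)+C\gamma F(2)$. The terms containing $\gamma$ total at most $C(\kappa^6/n)^{8/9}F(2)\le F(2)/6$. Moving them to the left and multiplying by six proves the lemma.
\end{proof}

The last term in Lemma~\ref{lem:local} telescopes as the pairs are revealed in turn.

\begin{lemma}\label{lem:tele}
If $n\ge2n_0$, then $F(n-2n_0)\le456\kappa\Gamma+F(n)/4$.
\end{lemma}
\begin{proof}
The density of $Q_\nu$ with respect to $Q_\mu$ is $\nu(\sigma)/\mu(\sigma)$, so $D(Q_\nu\|Q_\mu)=F(n)$. Reveal $\sigma'$ first and then $X_1,\dots,X_{\lfloor n/2\rfloor}$. Together they determine $\sigma$ and the ordering. The chain rule gives
\begin{equation*}
\Gamma=\sum_kg_k ,
\end{equation*}
where $g_k\ge0$ is the conditional divergence of $X_k$ given $\sigma'$ and $X_1,\dots,X_{k-1}$.

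Condition on $X_1,\dots,X_{k-1}$. Under either law, the remaining $r_k=n-2k+2$ positions undergo one round of the conditioned system, independently of the outcomes at the revealed pairs. So $g_k$ is the $\nu$-average of the backward divergence of that system.

Let $t_k=F(2k)-F(2k-2)\ge0$. By Remark~\ref{rem:chain}, the quantities $F(2)$ and $F(4)$ of the conditioned system average to $t_k$ and $t_k+t_{k+1}$. Whenever $r_k\ge n_0$, Lemma~\ref{lem:local} therefore yields
\begin{equation}
t_k\le228\kappa g_k+\Lambda(r_k)(t_{k+1}-t_k). \label{eq:tk}
\end{equation}

At least $n_0/2$ indices $k$ satisfy $n_0\le r_k\le2n_0$. Since $\sum_kt_k\le F(n)$, one of them, say $l$, has $t_{l+1}\le2F(n)/n_0$. Put $\theta=\Lambda(n_0)/n_0$, which is at most $1/32$ for large $C_0$. We have $\Lambda(r_l)\le2\Lambda(n_0)$, and $\Lambda(r+2)-\Lambda(r)\le\theta$ for $r\ge n_0$. Summation by parts gives
\begin{align*}
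\sum_{k=1}^l\Lambda(r_k)(t_{k+1}-t_k)&\le\Lambda(r_l)t_{l+1}+\theta\sum_{k=2}^lt_k\\
&\le4\theta F(n)+\theta F(2l).
\end{align*}
Summing \eqref{eq:tk} over $k\le l$ now shows that $F(2l)/2\le228\kappa\Gamma+F(n)/8$. The claim follows because $2l\ge n-2n_0$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with $R=C(\kappa+\kappa^{39}/n)$. For every system of size $n\ge2$ satisfying Assumption~\ref{as} and every law $\nu$,
\begin{equation}
D(\nu P\|\mu)\le\Big(1-\frac1R\Big)D(\nu\|\mu). \label{eq:main}
\end{equation}
Consequently, for $0<\varepsilon\le1/2$,
\begin{equation*}
\tmix(\varepsilon)\le\Big\lceil R\log\frac{n\log(\kappa n)}{2\varepsilon^2}\Big\rceil .
\end{equation*}
\end{theorem}
\begin{proof}
Since $n_0\le C\kappa^6$, Lemma~\ref{lem:crude} gives $1/\alpha(m)\le C\kappa^{33}$ for $2\le m\le4n_0$. If $n<2n_0$, this is at most $C\kappa^{39}/n$, and \eqref{eq:main} holds.

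Otherwise, Proposition~\ref{prop:block} with $r=2n_0$ and Lemma~\ref{lem:tele} give
\begin{equation*}
\frac34F(n)\le\Big(457\kappa+\frac1{L\alpha_*}\Big)\Gamma .
\end{equation*}
Here $L\ge n/(4n_0)$, so $1/(L\alpha_*)\le C\kappa^{39}/n$. This proves \eqref{eq:main}.

By Lemma~\ref{lem:marg}, a point mass has relative entropy at most $n\log(\kappa n)$. Iterating \eqref{eq:main} and applying Pinsker's inequality gives the mixing bound.
\end{proof}

For fixed $\kappa$, the sampler thus mixes in $O(\log n)$ rounds. It evaluates only $O(n\log n)$ of the $n^2$ weights and needs no preprocessing. When $n\ge\kappa^{38}$, the bound is $O(\kappa\log(n/\varepsilon))$. The leading factor $\kappa$ comes only from \eqref{eq:rev}, where it is the price of an unlikely exchange.

\section{Tightness and Consequences}
\label{sec:tight}
\subsection{Lower Bound}
A rare binary covariate and a rare binary confounder already force this many rounds.

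\begin{theorem}\label{thm:lower}
For $\kappa\ge1$ and $n\ge\max\{16,\kappa^4\}$, some system of size $n$ satisfying Assumption~\ref{as} has
\begin{equation*}
\tmix(1/4)\ge\kappa\log\big(\lfloor n^{1/4}\rfloor/2\big).
\end{equation*}
\end{theorem}
\begin{proof}
Let $m=\lfloor n^{1/4}\rfloor$, and number the positions and the labels from $1$ to $n$. Call $(i,a)$ \emph{heavy} if $i\le m$ and $a\le m$. Give heavy entries weight $\kappa$ and all others weight one. The ratio of the two products in Assumption~\ref{as} is $\kappa$ raised to the power $(1_{i\le m}-1_{j\le m})(1_{a\le m}-1_{b\le m})$, so the assumption holds.

Start from the identity, and let $V_t$ be the number of heavy entries after $t$ rounds. An exchange lowers this number only if it involves a heavy entry and an entry $(j,b)$ with $j,b>m$. Given the state and the pairing, such exchanges occur independently, each with probability $\delta$. By induction, $V_t$ stochastically dominates a binomial variable with parameters $m$ and $(1-\delta)^t\ge e^{-t/\kappa}$. Thus $\Pr(V_t=0)\le e^{-2}$ for $t\le\kappa\log(m/2)$.

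Under $\mu$, a heavy entry is present with probability at most $\kappa m^2/n\le n^{-1/4}\le1/2$, by Lemma~\ref{lem:marg}. The total variation distance at time $t$ is therefore at least $1/2-e^{-2}>1/4$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give
\begin{equation*}
\sup_w\tmix(1/4)=\Theta(\kappa\log n)\qquad\text{for }n\ge\max\{2,\kappa^{38}\},
\end{equation*}
with absolute constants, where $w$ ranges over the matrices satisfying Assumption~\ref{as}.

\subsection{Consequences}
The ideal CPT compares the data with $M$ copies obtained from independent draws from $\mu$. The implemented test \cite[Algorithm~2]{cpt} runs $S$ rounds from the observed arrangement to reach a hub, and then makes $M$ independent runs of $S$ rounds from the hub.

\begin{coro}
Suppose that the weights $q(X_a\mid Z_i)$ satisfy Assumption~\ref{as} almost surely. Let $0<\varepsilon\le1/2$ and
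\begin{equation*}
S\ge R\log\frac{M^2n\log(\kappa n)}{2\varepsilon^2}.
\end{equation*}
For every statistic, every level and every law of the data, the rejection probabilities of the implemented and the ideal CPT differ by at most $\varepsilon$.
\end{coro}
\begin{proof}
Given the data and the hub, the $M$ runs are independent. By Theorem~\ref{thm:main}, each ends within total variation distance $\varepsilon/M$ of $\mu$. Their joint law is thus within $\varepsilon$ of $\mu^{\otimes M}$. Average over the hub and the data.
\end{proof}

Next consider the non-uniform random transposition process of \cite[Sec.~3.2]{caputo}. It has weights $w=e^{-\beta}$ and generator $\mathcal L=\frac1n\sum_{i<j}(E_{ij}-I)$.

\begin{coro}
The spectral gap of $-\mathcal L$ is at least $1/(4R)$, where $\kappa=e^{4\|\beta\|_\infty}$. For every finite $B$, it is therefore bounded away from zero uniformly over $n\ge2$ and $\|\beta\|_\infty\le B$.
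\end{coro}
\begin{proof}
Let $\E_\mu\phi=0$. Applying \eqref{eq:main} to $\nu=(1+s\phi)\mu$ and letting $s\to0$ gives $\|P\phi\|^2\le(1-1/R)\|\phi\|^2$ in $L^2(\mu)$. Hence $\langle\phi,(I-P)\phi\rangle\ge\|\phi\|^2/(2R)$.

The updates in a pairing are commuting orthogonal projections, so $I-\prod E_{ij}\preceq\sum(I-E_{ij})$. Each pair is used with probability at most $2/n$. Averaging over the pairing gives $I-P\preceq-2\mathcal L$, and the claim follows.
\end{proof}

\section{Conclusion}
\label{sec:concl}
We have shown that, for any bounded exchange odds, each round of the pairwise sampler removes a fixed fraction of the relative entropy. The worst-case mixing time is $\Theta(\kappa\log n)$ once $n\ge\kappa^{38}$. This gives a sufficient number of rounds for the CPT and removes the small-bias condition from the spectral gap bound for non-uniform random transpositions. The exponent $38$ has not been optimized, and we do not know whether $O(\kappa\log n)$ rounds suffice for all $n$. Zero weights are not covered, and for unbounded models such as the Gaussian CPT our polynomial bound need not be sharp.

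\end{document}
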